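# How Slow May a Learned Model Be? Exact Limits on Computational Delays in Learning-Based Tracking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model that compensates unknown dynamics delivers each prediction late, and the prediction is held until the next one is ready. Existing guarantees require this delay to be small, but do not say how much delay could be tolerated. We study this question for plants in controllable canonical form whose drift, including the linear feedback, is $L$-Lipschitz. Computation times vary in $[\underline\Delta,\bar\Delta]$ and are not known in advance. If $e^{L\bar\Delta}-e^{L\underline\Delta}>2$, no algorithm keeps the tracking error bounded on all such plants, even with an exact model. If $e^{L\bar\Delta}-e^{L\underline\Delta}<2$, a continuous model with bounded error suffices for tracking under two provisos: the input is scalar or $L\underline\Delta\le 7/4$, and for plants of order at least two, $\bar\Delta$ is also small in absolute terms. For $\underline\Delta=0$, the limit is therefore $L\bar\Delta=\ln 3$ in every dimension. It is approached by evaluating the model at a reflected state, while evaluation at the measured state reaches only $\ln 2$ for first-order plants with small scalar gains. Finally, event-triggered learning from a coarse prior model approaches the limit $\ln 3$ with finitely many updates.

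**Keywords:** learning-based control, computational delay, fundamental limitations, event-triggered learning, Gaussian process regression

## 1. Introduction

Unknown nonlinearities in robots, vehicles and drives are often cancelled with a model learned from data. Gaussian process (GP) regression suits this task because its error can be bounded (Lederer et al., 2019), and because such bounds indicate when new data are needed (Umlauft and Hirche, 2020). However, evaluating and updating the model takes time. Dai et al. (2023) describe the resulting loop: a computation starts when the previous one ends, and its result is held until it is replaced. They bound the tracking error under the condition $L_f\bar\Delta<1/2$, where $L_f$ is the Lipschitz constant of the nonlinearity and $\bar\Delta$ bounds the computation time. The analysis has since been extended to networked and multi-robot systems (Dai et al., 2026a,b). These guarantees are sufficient conditions. They leave open whether a limit on $L_f\bar\Delta$ stems from the proof, from the way the model is used, or from the loop itself.

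Known constant delays can be compensated by prediction (Karafyllis and Krstic, 2012). For uncertain delays and sampling intervals, mostly sufficient conditions are available (Karafyllis and Krstic, 2013; Hetel et al., 2017). Exact limits have been found for scalar linear plants, e.g., with constant clock offsets and time-invariant controllers (Wakaiki et al., 2017), or with random actuation gains (Ranade and Sahai, 2019). For unknown nonlinear plants, Xie and Guo (2000) determine a critical Lipschitz constant in discrete time, and Xue and Guo (2002) give separated upper and lower bounds for sampled-data control. None of these results covers a nonlinear loop in which one unknown duration both delays the new input and prolongs the old one.

In this work, we determine the limit of this loop. A short argument shows that a linear plant with pole $L$ cannot be controlled if $e^{L\bar\Delta}-e^{L\underline\Delta}>2$, where $\underline\Delta$ is the shortest computation time. Our main result is that nonlinearity and dimension impose no further restriction, provided that the input is scalar or $L\underline\Delta\le7/4$, and that higher-order plants are sampled fast in absolute terms. In particular, when only an upper bound on the computation time is known, the critical value of $L\bar\Delta$ is $\ln3\approx1.10$. The compensator for this case needs two model evaluations per step, and it can be combined with event-triggered learning from a coarse prior model.

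Section 2 formalizes the problem. The delay limits are derived in Section 3, and Section 4 treats online learning. Section 5 gives a numerical example, and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Setting

Following Dai et al. (2023), we consider the plant and control law

$$\dot q_1=q_2,\quad\dots,\quad\dot q_m=f(x)+u,\qquad u=\dot q_{d,m}-\hat f(t)+\Lambda e. \tag{1}$$

Here $x=(q_1,\dots,q_m)$ with $q_i\in\mathbb R^n$, and $\Lambda\in\mathbb R^{n\times mn}$ is a gain matrix. The reference $x_d=(q_{d,1},\dots,q_{d,m})$ is continuously differentiable with $\dot q_{d,i}=q_{d,i+1}$ and $\|\dot x_d\|\le F_d$. The tracking error is $e=x-x_d=(e_1,\dots,e_m)$. All norms are Euclidean.

**Assumption 1.** The drift $g(x)=f(x)+\Lambda x$ is Lipschitz on $\mathbb R^{mn}$ with a known constant $L>0$.

One can always take $L=L_f+\|\Lambda\|$. The smallest Lipschitz constants of $f$ and $g$ differ by at most $\|\Lambda\|$, so they nearly agree when the nonlinearity dominates the gains.

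Computations start at the times $t_0=0$ and $t_{k+1}=t_k+\Delta_k$, and we write $x_k=x(t_k)$. The compensation is

$$\hat f(t)=\hat f_k,\qquad t\in[t_k,t_{k+1}), \tag{2}$$

where $\hat f_0$ is given. A *compensator* is any rule that determines $\hat f_{k+1}$ from the information available at $t_k$.

**Assumption 2.** The computation times satisfy $\Delta_k>0$, $\Delta_k\in[\underline\Delta,\bar\Delta]$ and $t_k\to\infty$, with known bounds $0\le\underline\Delta\le\bar\Delta$. The compensator does not know $\Delta_k$ when it determines $\hat f_{k+1}$.

The case $\underline\Delta=0$, in which only an upper bound is known, is the one considered by Dai et al. (2023).

It is convenient to design $h_{k+1}=\hat f_{k+1}+\Lambda x_d(t_k)$ instead of $\hat f_{k+1}$. With $t_{-1}=0$ and $h_0=\hat f_0+\Lambda x_d(0)$, we obtain

$$\dot e_m=g(x)-h_k-\Lambda\big(x_d(t)-x_d(t_{k-1})\big),\qquad t\in[t_k,t_{k+1}). \tag{3}$$

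A model $\mu$ of $f$ yields the model $\nu(x)=\mu(x)+\Lambda x$ of $g$.

**Assumption 3.** The model $\nu_k$ used in computation $k$ satisfies $\|\nu_k(z)-g(x_j)\|\le L\|z-x_j\|+\eta$ for all $z$ and $j\in\{k,k+1\}$.

This holds whenever $\sup_z\|\nu_k(z)-g(z)\|\le\eta$, so no Lipschitz constant of the model is needed. For an offline GP, such a bound holds with high probability on a compact set $\mathbb X$ (Lederer et al., 2019). If $\mathbb X$ is convex, we compose $g$ and $\nu$ with the projection onto $\mathbb X$. Our guarantees then apply to the true plant whenever they keep the state in $\mathbb X$.

We say that a compensator *achieves tracking* if, for some $C,\gamma>0$ and all admissible computation times and initial conditions,

$$\|e(t)\|\le Ce^{-\gamma t}\Big(\|e(0)\|+\frac{\|\dot e_m(0)\|}{L}\Big)+C\,\frac{\eta+\ell}{L},\qquad \ell=(L+\|\Lambda\|)\bar\Delta F_d. \tag{4}$$

Our problem is to find the triples $(L,\underline\Delta,\bar\Delta)$ for which this is possible.

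## 3. Delay Limits for Tracking with Learned Models

We first bound what any compensator can do in Section 3.1. This bound is matched for $\underline\Delta=0$ in Section 3.2, and for $\underline\Delta>0$ in Section 3.3.

### 3.1 An Obstruction for All Compensators

**Theorem 1.** *Suppose that $e^{L\bar\Delta}-e^{L\underline\Delta}>2$, and let $x_d=0$ and $x(0)=0$. For all $m,n,\Lambda$ and $\hat f_0$, there is an affine $f$ satisfying Assumption 1 with the following properties, even if the compensator knows $f$.*

1. *For every deterministic compensator, some admissible sequence of computation times makes $e$ unbounded.*
2. *There is a fixed law of admissible i.i.d. computation times under which $\sup_k\mathbb E\|e(t_k)\|=\infty$ for every compensator, randomized or not.*

The unknown duration acts as multiplicative noise on the velocity of the plant. The proof is the familiar one-step argument for such noise (Athans et al., 1977; Ranade and Sahai, 2019). The substantial question is whether anything else can go wrong.

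### 3.2 Tracking with Reflected Predictions

Let $B=[0\ \cdots\ 0\ I_n]^T$. We use the filtered error $s=\sum_{i=1}^m\binom{m-1}{i-1}e_i$ (Slotine and Li, 1991), which equals $e$ for $m=1$, and write $s_k=s(t_k)$. For parameters $\beta\in[0,1)$, $\kappa>0$ and $M=L+\kappa$, we propose the compensator

$$y_k=\frac{\beta}{M}\big(\nu_k(x_k)-h_k+\kappa s_k\big),\qquad h_{k+1}=\nu_k(x_k+By_k)+\kappa(s_k+y_k). \tag{5}$$

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that*

$$\big(e^{M\bar\Delta}-1\big)\Big(\frac2{1+\beta}+\frac\kappa M\Big)<2. \tag{6}$$

*There are constants $C,\Delta_0>0$, depending only on $m$, $\beta$, $\kappa/L$ and $L\bar\Delta$, such that (5) achieves (4) if $m=1$ or $\bar\Delta\le\Delta_0$. Whenever $L\bar\Delta<\ln3$, condition (6) holds for $\beta$ close to $1$ and $\kappa/L$ small.*

Together with Theorem 1, this identifies $\ln3$ as the critical value for $\underline\Delta=0$. The constants depend neither on $n$ nor on the size of the state domain.

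The rule rests on a geometric fact. An $L$-Lipschitz flow that starts with velocity $v$ stays, for a time $\ln3/L$, in the ball of radius $\|v\|/L$ around the point $v/L$ ahead of it. Rule (5) evaluates the model near the center of this ball, much like an extragradient step (Korpelevich, 1976). For $g(x)=Lx$, $\beta\to1$ and $\kappa\to0$, it becomes the reflection $h_{k+1}=2g(x_k)-h_k$.

Slowing the plant down is not enough for tracking, since computations may be short when the state approaches the reference and long when it moves away. The proof therefore constructs an energy that, up to model and reference errors, decreases in proportion to the elapsed time.

Some restriction is unavoidable for $m\ge2$. The drift $g(x)=Lq_1$ has the pole $L^{1/m}$, which exceeds $L$ if $L<1$, and the proof of Theorem 1 applies to that mode. We do not compute $\Delta_0$, so Theorem 2 does not contain the bound of Dai et al. (2023) for all parameters.

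The usual rule, which evaluates the model at the measured state, has a smaller limit.

**Proposition 1.** *Let $m=1$, $\Lambda=-\lambda I$ with $\lambda>0$, and $\hat f_{k+1}=\mu(x_k)$. Suppose that $f$ is $L_f$-Lipschitz, $\sup\|\mu-f\|\le\eta$, and Assumption 2 holds. Put $M=L_f+\lambda$.*

1. *If $(e^{M\bar\Delta}-1)(2+\lambda/M)<2$, then $\limsup_{t\to\infty}\|e(t)\|\le C(\eta+L_f\bar\Delta F_d)/M$, where $C$ depends only on $\lambda/M$ and $M\bar\Delta$.*
2. *If $(L_f-\lambda)\bar\Delta\ge\ln2$, the loop is unstable for $f(x)=\mu(x)=L_fx$, $x_d=0$ and $\Delta_k=\bar\Delta$.*

As $\lambda/L_f\to0$, both conditions meet at $L_f\bar\Delta=\ln2$. In this regime, the range between $1/2$ and $\ln2$ is thus gained by a sharper analysis, and the range between $\ln2$ and $\ln3$ by a better use of the same model.

### 3.3 Exploiting a Minimal Computation Time

If $\underline\Delta>0$, the first part of each interval can be predicted. Let $\hat d$ be a solution of $\dot{\hat d}=\nu(x_k+B\hat d)-h_k$ on $[0,\underline\Delta]$ with $\hat d(0)=0$. For $\theta\in(0,1)$ and $\kappa>0$, set

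$$z_k=\hat d(\underline\Delta)+\frac{e^{-L\underline\Delta}}{L}\big(\theta\,\dot{\hat d}(\underline\Delta)+\kappa s_k\big),\qquad h_{k+1}=\nu(x_k+Bz_k)+\kappa(s_k+z_k). \tag{7}$$

The time needed to find $\hat d$ counts toward $\Delta_k$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\underline\Delta>0$, and let $\nu$ be continuous with $\sup\|\nu-g\|\le\eta$. Suppose that $n=1$ or $L\underline\Delta\le7/4$, and that*

$$e^{L\bar\Delta}-e^{L\underline\Delta}<2. \tag{8}$$

*There are $\theta$, $\kappa/L$, $C$ and $\Delta_0$, depending only on $m$, $L\underline\Delta$ and $L\bar\Delta$, such that (7) achieves (4) if $m=1$ or $\bar\Delta\le\Delta_0$.*

In this range, (8) is exact up to its boundary. What limits control is the spread of the computation times on an exponential scale. The theorem also quantifies the benefit of holding back early results, which raises $\underline\Delta$.

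For $n\ge2$, some bound on $L\underline\Delta$ is needed. If $\underline\Delta=\bar\Delta=2\pi/L$ and $g$ generates a planar rotation at rate $L$, sampling destroys controllability (Kalman et al., 1963). We do not claim that $7/4$ is the best bound.

## 4. Event-Triggered Online Learning up to the Delay Limit

Theorem 1 also applies to compensators that learn. Section 4.1 shows that learning from a coarse prior model does not lower the limit $\ln3$. Section 4.2 dispenses with the prior for scalar plants.

### 4.1 Event-Triggered Model Updates

A measurement of $\dot q_m$ at a time $t_k$ provides a sample $g^{(\iota)}=g(x^{(\iota)})+\xi^{(\iota)}$ at $x^{(\iota)}=x_k$. We assume i.i.d. noise $\xi^{(\iota)}\sim\mathcal N(0,\operatorname{diag}(\sigma_{o,1}^2,\dots,\sigma_{o,n}^2))$. A sample is stored if and only if

$$\|x_k-x^{(\iota)}\|>\varepsilon\quad\text{for all previously stored }x^{(\iota)}, \tag{9}$$

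where $\varepsilon>0$. Let $\nu^0$ be a prior model with $\sup\|\nu^0-g\|\le\eta_0$, e.g., a coarse offline GP, or the model $\mu=0$ if $f$ is bounded. For $\delta\in(0,1)$, put $\bar\xi_\iota=\|\sigma_o\|\sqrt{2\ln(4n\iota^2/\delta)}$.

As in set membership identification (Milanese and Novara, 2004), we let $\nu_k(z)$ be any point $b$ with

$$\|b-\nu^0(z)\|\le\eta_0,\qquad\|b-g^{(\iota)}\|\le\bar\xi_\iota+L\|z-x^{(\iota)}\|\quad\text{for all stored }\iota. \tag{10}$$

If there is no such point, we take $\nu^0(z)$.

**Theorem 4.** *Let Assumptions 1 and 2 and condition (6) hold, let $x_d$ be bounded, and let $m=1$ or $\bar\Delta\le\Delta_0$, with $C,\Delta_0$ from Theorem 2. Put*

$$\bar e_0=C\big(\|e(0)\|+(\|\dot e_m(0)\|+2\eta_0+\ell)/L\big),$$

*and let $N$ be the largest size of an $\varepsilon$-separated set within distance $\bar e_0$ of the reference path. With probability at least $1-\delta$, the compensator (5), (9), (10) satisfies $\|e(t)\|\le\bar e_0$ for all $t$, stores at most $N$ samples, and achieves*

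$$\limsup_{t\to\infty}\|e(t)\|\le C\big(2\varepsilon+(2\bar\xi_N+\ell)/L\big).$$

The prior error enters the ultimate bound only through $\ln N$. The model need not be accurate at the reflected point, which the plant may never visit. Since $\bar\Delta$ must cover computations with $N$ samples, the accuracy-delay trade-off of Dai et al. (2023) reappears in the choice of $\varepsilon$.

### 4.2 Scalar Plants without a Prior Model

For scalar plants and exact measurements, divergence can be prevented without any model. Let $R=e^{L\bar\Delta}$ and $\varrho=\max\{\frac{R-1}2,\frac{R+1}{2R}\}$. With the measured velocity $v_k=\dot x(t_k^+)$, set

$$a_0=|v_0|,\qquad a_k=\min\{|v_k|,\varrho a_{k-1}\},\qquad h_{k+1}=h_k+\tfrac{R+1}2\,a_k\operatorname{sign}(v_k). \tag{11}$$

**Theorem 5.** *Let $m=n=1$, let $x_d$ be constant, and let Assumptions 1 and 2 hold with $L\bar\Delta<\ln3$. Then $\varrho<1$, and (11) ensures $|x(t)-x(0)|\le R\bar\Delta|v_0|/(1-\varrho)$ for all $t$.*

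This rule stops the plant, but does not steer it to the reference. By Theorem 1, $\ln3$ is the exact limit for noise-free boundedness of unknown scalar plants when $\underline\Delta=0$. A perfect model would not raise it.

## 5. Numerical Example

Consider first-order plants of any dimension with $L=10\,\mathrm{s}^{-1}$. Evaluating (8) gives the following limits.

| Shortest computation $\underline\Delta$ (ms) | 0 | 50 | 100 | 175 |
|---|---|---|---|---|
| Critical $\bar\Delta$ (ms) | 109.9 | 129.4 | 155.1 | 204.8 |

For small scalar gains, the condition $L_f\bar\Delta<1/2$ admits about 50 ms, and the usual rule becomes unstable at about 69 ms. For $\bar\Delta=100$ ms, the choice $\beta=0.9$ and $\kappa=0.2\,\mathrm{s}^{-1}$ makes the left side of (6) about $1.90$, so Theorem 2 applies.

The table also shows that faster computation can deteriorate control. If computations take between 100 and 150 ms, tracking is possible for the whole class. If some of them unpredictably finish after 50 ms and are applied at once, then for some plant in the class no compensator keeps the error bounded.

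## 6. Conclusions

Under the stated restrictions, tracking with delayed model predictions is possible when $e^{L\bar\Delta}-e^{L\underline\Delta}<2$, and impossible in general when the reverse inequality holds. Without a lower bound on the computation time, the limit is $L\bar\Delta=\ln3$. Reflected predictions approach it with offline models and with event-triggered learning. The exact limit for $n\ge2$ and $L\underline\Delta>7/4$ remains open, as does the limit for multivariable plants without any prior model.

## Appendix A. Proofs

We write $v_k=g(x_k)-h_k$, so that $v_0=\dot e_m(0)$. Positive constants $c,C$ may change between lines, and depend only on the quantities allowed in the respective statement.

### A.1 Proof of Theorem 1

Take $g(x)=Lq_m+b$ with $b\ne\hat f_0$, so that $v_0\neq0$. Choose admissible times $0<\Delta'<\Delta''$ with $\varrho=(e^{L\Delta''}-e^{L\Delta'})/2>1$. By (3),

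$$v_{k+1}=e^{L\Delta_k}v_k+h_k-h_{k+1},\qquad q_m(t_{k+1})-q_m(t_k)=\frac{e^{L\Delta_k}-1}{L}v_k.$$

Since $h_{k+1}$ does not depend on $\Delta_k$, the values of $v_{k+1}$ for $\Delta'$ and $\Delta''$ are $2\varrho\|v_k\|$ apart. Their norms therefore average at least $\varrho\|v_k\|$. Always choosing the larger one gives $\|v_k\|\ge\varrho^k\|v_0\|$, and choosing by independent fair coins gives $\mathbb E\|v_k\|\ge\varrho^k\|v_0\|$. Both claims follow from $\|e(t_k)\|+\|e(t_{k+1})\|\ge\Delta'\|v_k\|$. ∎

### A.2 Reduction to First Order

Let $d_k(t)=s(t)-s_k$ and $\phi_k(d)=g(x_k+Bd)-g(x_k)$. The map $\phi_k$ is $L$-Lipschitz with $\phi_k(0)=0$.

Both $s-e_m$ and $e-Bs$ are linear functions of $e_1,\dots,e_{m-1}$. Hence there is a constant $c_m$, with $c_1=0$, such that $\|\dot s-\dot e_m\|\le c_m\|e\|$ and $\|\dot x-B\dot s\|\le F_d+c_m\|e\|$. With (3), we obtain on the $k$-th interval

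$$\|\dot s-v_k-\phi_k(d_k)\|\le D_k,\qquad L\|x(t)-x_k-Bd_k(t)\|\le D_k, \tag{12}$$

where

$$D_k=\eta+2\ell+c_m(1+L\bar\Delta)\max_{[t_k,t_{k+1}]}\|e\|.$$

For $a>0$, define $\bar D_k^a=\max_{j\le k}e^{-a(t_k-t_j)}D_j$.

**Lemma 1.** *Suppose that, with $a=c_0L$, for all $k$ and $t\in[t_k,t_{k+1}]$,*

$$L\|s(t)\|\le C_0\big(e^{-at_k}(L\|s_0\|+\|v_0\|)+\bar D_k^a\big). \tag{13}$$

*Then (4) holds if $m=1$ or $\bar\Delta\le\Delta_0$, where $C$ and $\Delta_0$ depend only on $m,C_0,c_0$ and $L\bar\Delta$.*

*Proof.* We may assume $\eta>0$ and pass to the limit afterwards. Let $\gamma=\min\{1/2,a\}$ and

$$\omega(t)=e^{-\gamma t}\big(\|e(0)\|+\|v_0\|/L\big)+(\eta+\ell)/L.$$

Then $\omega(t')\le\omega(t)\le e^{\gamma(t'-t)}\omega(t')$ for $t\le t'$. Fix $J$ and put $Z=\max_{t\le t_J}\|e(t)\|/\omega(t)$. For $j<J$, we have $D_j\le C(L+c_mZ)\omega(t_j)$. Thus (13) gives

$$\|s(t)\|\le C(1+c_mZ/L)\,\omega(t),\qquad t\le t_J.$$

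For $m\ge2$, the vector $(e_1,\dots,e_{m-1})$ obeys a linear system driven by $s$ with all eigenvalues equal to $-1$. Its transition matrix is bounded by $Ce^{-3t/4}$. Since $\gamma\le1/2$, variation of constants gives a bound of the same form for $\|e(t)\|$.

Hence $Z\le C_1(1+c_mZ/L)$, with $C_1$ independent of $J$. It follows that $Z\le2C_1$ whenever $L\ge2c_mC_1$. This holds for $m=1$, and otherwise it is equivalent to $\bar\Delta\le\Delta_0:=L\bar\Delta/(2c_mC_1)$. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

**Lemma 2.** *Let $K\ge1$, $r>0$ and $K(e^r-1)<2$. There are $c\in(0,1/r]$ and $C$, depending only on $K$ and $r$, with the following property. If $d(0)=0$ and $\|\dot d-v\|\le\|d\|+E$ almost everywhere on $[0,\tau]$, where $\tau\le r$, then*

$$\|Kd(\tau)-v\|\le(1-c\tau)\|v\|+C\tau E.$$

*Proof.* Gronwall's inequality gives

$$\|d(\tau)-\tau v\|\le(e^\tau-1-\tau)\|v\|+(e^\tau-1)E. \tag{14}$$

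Therefore $\|Kd(\tau)-v\|\le\Gamma(\tau)\|v\|+K(e^\tau-1)E$, where

$$\Gamma(\tau)=|K\tau-1|+K(e^\tau-1-\tau)=\max\{K(e^\tau-1)-1,\ 1-K(1+2\tau-e^\tau)\}.$$

We have $r<\ln3$. The concave function $1+2\tau-e^\tau$ vanishes at $0$ and is positive at $\ln3$, so it is positive at $r$. Hence $\Gamma(r)<1$. As $\Gamma$ is convex and nonnegative with $\Gamma(0)=1$, we can take $c=(1-\Gamma(r))/r$. ∎

**Lemma 3.** *Let $M,\kappa>0$ and $\beta\in[0,1)$ satisfy (6). Suppose that vectors $w_k$ and numbers $D_k\ge0$ satisfy, on each interval,*

$$\|\dot s-(w_k-\kappa s_k)\|\le M\|d_k\|+D_k,\qquad\|w_{k+1}\|\le\|Md_k(t_{k+1})-\beta w_k\|+3D_k. \tag{15}$$

*Then (13) holds with $M,w_0$ in place of $L,v_0$. The constants depend only on $\beta$, $\kappa/M$ and $M\bar\Delta$.*

*Proof.* Multiplying time and $s$ by $M$, we may assume $M=1$. Put $r=\bar\Delta$. By (6), we can choose $K>\kappa+2/(1+\beta)$ with $K(e^r-1)<2$.

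*Step 1: a dead zone.* Many short computations could accumulate the errors $D_k$, so we first remove them from the recursion. Let $b_0=0$ and $b_{k+1}=\beta b_k+3D_k$. Shrink $w_k$ toward zero to obtain $\tilde w_k$ with $\|\tilde w_k\|=\max\{\|w_k\|-b_k,0\}$ and $\|w_k-\tilde w_k\|\le b_k$. Write

$$d=d_k(t_{k+1}),\qquad v=\tilde w_k-\kappa s_k,\qquad E_k=D_k+b_k.$$

Then (15) gives $\|\tilde w_{k+1}\|\le\|d-\beta\tilde w_k\|$ and $\|\dot d_k-v\|\le\|d_k\|+E_k$. Lemma 2 and convexity of the square yield

$$K\|d\|^2-2d^Tv=\frac{\|Kd-v\|^2-\|v\|^2}{K}\le-c\Delta_k\|v\|^2+C\Delta_kE_k^2. \tag{16}$$

*Step 2: the energy.* Let $V_k=\|\tilde w_k\|^2+\kappa\|s_k\|^2$. Substituting $\kappa s_k=\tilde w_k-v$ gives

$$V_{k+1}-V_k\le K\|d\|^2-2d^Tv-\Big[(K-1-\kappa)\|d\|^2-2(1-\beta)d^T\tilde w_k+(1-\beta^2)\|\tilde w_k\|^2\Big].$$

The bracket is positive definite because $K-1-\kappa>(1-\beta)/(1+\beta)$. It is thus at least $c\Delta_k\|\tilde w_k\|^2$. With (16) and $V_k\le C(\|v\|^2+\|\tilde w_k\|^2)$, we obtain, for some $c_2>0$,

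$$V_{k+1}\le e^{-c_2\Delta_k}V_k+C\Delta_kE_k^2.$$

*Step 3: summation.* Choose $0<a\le c_2/4$ with $\beta e^{ar}<1$. A geometric series gives $b_j\le C\bar D_j^a$, so $E_j\le Ce^{a(t_k-t_j)}\bar D_k^a$ for $j\le k$. Consequently,

$$V_k\le e^{-c_2t_k}V_0+C(\bar D_k^a)^2\sum_{j<k}\Delta_je^{-c_2(t_k-t_j)/2}\le e^{-c_2t_k}V_0+C(\bar D_k^a)^2.$$

Between the sampling times, (14) gives $\|s(t)\|\le C(\sqrt{V_k}+E_k)$, which completes the proof. ∎

*Proof of Theorem 2.* Put $w_k=v_k+\kappa s_k$. The first inequality in (15) follows from (12). With $d=d_k(t_{k+1})$, rule (5) gives

$$w_{k+1}=g(x_{k+1})-\nu_k(x_k+By_k)+\kappa(d-y_k).$$

Assumption 3 with $j=k+1$ and (12) imply $\|w_{k+1}\|\le M\|d-y_k\|+D_k+\eta$. Assumption 3 with $j=k$ gives $\|My_k-\beta w_k\|\le\eta$. Since $\eta\le D_k$, the second inequality in (15) holds.

Lemmas 3 and 1 now prove (4). As $\beta\to1$ and $\kappa/L\to0$, the left side of (6) tends to $e^{L\bar\Delta}-1$, which proves the last claim. ∎

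*Proof of Proposition 1.* Put $w_k=f(x_k)-\hat f_k$. Here $s=e$, and

$$\dot s=w_k-\lambda s_k+\big(f(x)-f(x_k)\big)-\lambda d_k,\qquad\|x-x_k\|\le\|d_k\|+\bar\Delta F_d.$$

Moreover, $w_{k+1}=f(x_{k+1})-\mu(x_k)$. Thus (15) holds with $\beta=0$, $\kappa=\lambda$ and $D_k=\eta+L_f\bar\Delta F_d$, and Lemma 3 proves the first claim.

For the second claim, let $a=L_f-\lambda$. For $k\ge1$,

$$x_{k+1}=e^{a\bar\Delta}x_k-\frac{L_f}{a}\big(e^{a\bar\Delta}-1\big)x_{k-1}.$$

The product of the characteristic roots exceeds $1$ when $a\bar\Delta\ge\ln2$. ∎

### A.4 Proof of Theorem 3

Multiplying time and states by $L$, we may assume $L=1$ in (7) and (12). Write $\sigma=\underline\Delta$, $r=\bar\Delta$ and $\alpha=e^{-\sigma}$. The key estimate says that the predictable part of a step can differ from that of the linear plant only by losing speed relative to it.

**Lemma 4.** *Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $\dot d=v+\phi(d)$ with $d(0)=0$. Put*

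$$\hat v=\alpha\dot d(\sigma),\qquad\Xi=\|v\|^2-\|\hat v\|^2,\qquad\zeta=\alpha\big(\hat v+d(\sigma)\big)-v.$$

*If $n=1$ or $\sigma\le7/4$, then $\Xi\ge0$ and $\|\zeta\|^2\le\chi(1-\alpha^2)\Xi$, where $\chi<1$ depends only on $\sigma$.*

*Proof.* The velocity $\dot d$ is locally Lipschitz, with $\|\ddot d\|\le\|\dot d\|$ almost everywhere. Hence $\psi(\tau)=e^{-\tau}\dot d(\tau)$ satisfies $\|\dot\psi+\psi\|\le\|\psi\|$, that is, $\|\dot\psi\|^2\le-\frac{d}{d\tau}\|\psi\|^2$. As $\psi(0)=v$ and $\psi(\sigma)=\hat v$, we get $\int_0^\sigma\|\dot\psi\|^2d\tau\le\Xi$.

Integration by parts gives $d(\sigma)=e^\sigma\hat v-v-\int_0^\sigma e^\tau\dot\psi\,d\tau$. Together with $\hat v=v+\int_0^\sigma\dot\psi\,d\tau$, this yields

$$\zeta=\int_0^\sigma\alpha(1+e^\sigma-e^\tau)\,\dot\psi(\tau)\,d\tau.$$

A direct calculation shows

$$\int_0^\sigma\alpha^2(1+e^\sigma-e^\tau)^2d\tau=(1-\alpha^2)\big(\sigma\coth(\sigma/2)-\tfrac32\big).$$

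The function $\sigma\coth(\sigma/2)$ is increasing and is less than $2.49$ at $\sigma=7/4$. The Cauchy–Schwarz inequality therefore settles the case $\sigma\le7/4$.

If $n=1$, then $\psi$ keeps its sign, $|\psi|$ is nonincreasing, and $|\hat v|\ge\alpha^2|v|$. The weight in the formula for $\zeta$ lies in $[\alpha,1]$, so $|\zeta|\le|v|-|\hat v|$. Thus $|\zeta|^2\le\frac{1-\alpha^2}{1+\alpha^2}\Xi$, and we take $\chi=1/(1+\alpha^2)$. ∎

*Step 1: an error-free step.* Fix $k$, write $v=v_k$, $s=s_k$ and $p=\kappa s$, and let $d$ be as in Lemma 4 with $\phi=\phi_k$. Put

$$d_0=d(\sigma),\qquad d'=d(\Delta_k)-d_0,\qquad y=\theta\hat v+\alpha p.$$

Without errors, (7) would give $z_k=d_0+y$ and the successors

$$s^+=s+d_0+d',\qquad v^+=\phi(d_0+d')-\phi(d_0+y)-\kappa(s+d_0+y).$$

In particular, $\|v^++\kappa s^+\|\le(1+\kappa)\|d'-y\|$.

By (8), we may choose $\theta<1$ with $e^r-e^\sigma<2\theta$. Apply Lemma 2 to the motion after time $\sigma$, with $K=1/(\theta\alpha)$, horizon $r-\sigma$ and $E=0$. This gives

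$$\|d'-\theta\hat v\|\le\theta\|\hat v\|, \tag{17}$$

which is trivial if $r=\sigma$.

*Step 2: the energy.* Let $V(s,v)=\|v+\kappa s\|^2+\alpha\kappa\|s\|^2$ and $\kappa\le1$. The vectors $d_0,d',y$ have norm at most $C(\|v\|+\|p\|)$, with $C$ independent of $\kappa$. Hence

$$V(s^+,v^+)-V(s,v)\le Q+C\kappa(\|v\|^2+\|p\|^2),$$

where $Q=\|d'-y\|^2+2\alpha p^T(d_0+d')-\|v+p\|^2$. When $Q$ is expanded, the terms $p^Td'$ cancel. Using (17), we find

$$Q\le-\Xi+2p^T\zeta-(1-\alpha^2)\|p\|^2-(1-\theta^2)\|\hat v\|^2-2\alpha(1-\theta)p^T\hat v.$$

Lemma 4 gives $2p^T\zeta\le\sqrt\chi\,\big(\Xi+(1-\alpha^2)\|p\|^2\big)$, and $2\alpha|p^T\hat v|\le\|p\|^2+\|\hat v\|^2$. Therefore

$$Q\le-(1-\sqrt\chi)\,\Xi-\theta(1-\theta)\|\hat v\|^2-\big[(1-\sqrt\chi)(1-\alpha^2)-(1-\theta)\big]\|p\|^2.$$

Fix $\theta$ so close to $1$ that the bracket is positive. Since $\Xi+\|\hat v\|^2=\|v\|^2$, we get $Q\le-c(\|v\|^2+\|p\|^2)$ with $c$ independent of $\kappa$. Now fix $\kappa$ small. Then $V(s^+,v^+)\le\varrho^2V(s,v)$ for a constant $\varrho<1$.

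*Step 3: errors.* The prediction $\hat d$ exists because $\nu$ is continuous and has linear growth. By Gronwall's inequality, $\hat d$ and $\dot{\hat d}$ are within $C\eta$ of $d$ and $\dot d$. Thus $z_k$ and $h_{k+1}$ are within $C\eta$ of their error-free values.

By (12), the true displacement $d_k$ is within $CD_k$ of $d$, and $g(x_{k+1})$ is within $CD_k$ of $g(x_k+Bd(\Delta_k))$. So $(s_{k+1},v_{k+1})$ is within $CD_k$ of $(s^+,v^+)$. Since $\sqrt V$ is a norm,

$$\sqrt{V(s_{k+1},v_{k+1})}\le\varrho\sqrt{V(s_k,v_k)}+CD_k.$$

Choose $a>0$ with $\varrho e^{ar}<1$. Summing the geometric series, and using (14) between the sampling times, gives (13). Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 4

By the Gaussian tail bound and a union bound, $\|\xi^{(\iota)}\|\le\bar\xi_\iota$ holds for all $\iota$ with probability at least $1-\sum_\iota\delta/(2\iota^2)>1-\delta$. We work on this event.

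The point $g(z)$ satisfies (10), so $\sup\|\nu_k-g\|\le2\eta_0$. Theorem 2 then gives $\|e(t)\|\le\bar e_0$. The stored states are $\varepsilon$-separated, so at most $N$ updates occur.

Let $k$ be at least the index of the last update, and let $j\in\{k,k+1\}$. By (9), the state $x_j$ is within $\varepsilon$ of some $x^{(\iota)}$ stored by time $t_k$. Hence (10) gives

$$\|\nu_k(z)-g(x_j)\|\le2\bar\xi_\iota+L\|z-x^{(\iota)}\|+L\varepsilon\le L\|z-x_j\|+2\bar\xi_N+2L\varepsilon.$$

From this index on, Assumption 3 holds with $\eta=2\bar\xi_N+2L\varepsilon$. The estimates (12) hold on every interval, so the proof of Theorem 2 can be started at this index, which gives the ultimate bound. ∎

### A.6 Proof of Theorem 5

Since $1<R<3$, we have $\varrho<1$. On the $k$-th interval, $\dot x=g(x)-h_k$. The velocity therefore keeps its sign there, and its magnitude grows at most by the factor $R$.

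We show by induction that $|\dot x|\le Ra_k$ on the $k$-th interval. This is clear for $k=0$. On interval $k+1$, we always have $|\dot x|\le R|v_{k+1}|$, so it suffices to prove $|\dot x|\le R\varrho a_k$ there.

If $v_k=0$, the state rests forever. By symmetry, let $v_k>0$. The induction hypothesis gives $0<g-h_k\le Ra_k$ on $[x_k,x_{k+1}]$.

- If $v_{k+1}\ge0$, then $v_{k+1}\le Ra_k-\frac{R+1}2a_k\le\varrho a_k$, and the claim follows.
- If $v_{k+1}<0$, the state moves back over $[x_k,x_{k+1}]$, where its speed is $h_{k+1}-g<\frac{R+1}2a_k\le R\varrho a_k$. If it reaches $x_k$, its speed there is $\frac{R+1}2a_k-v_k\le\varrho a_k$, because $v_k\ge a_k$. For the rest of the interval, the speed is thus at most $R\varrho a_k$.

Finally, $a_k\le\varrho^k|v_0|$, and summing the displacements proves the bound. ∎

## References

- M. Athans, R. Ku, S. Gershwin. The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Trans. Autom. Control*, 1977.
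- X. Dai, A. Lederer, Z. Yang, S. Hirche. Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning. *L4DC*, 2023.
- X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, S. Hirche. Event-triggered control and online learning for networked systems under computational delays. arXiv:2608.29576, 2026a.
- X. Dai, Z. Yang, W. Ren, S. Hirche. Asynchronous cooperative online learning for multi-robot control under computational delays. arXiv:2608.29562, 2026b.
- L. Hetel et al. Recent developments on the stability of systems with aperiodic sampling: An overview. *Automatica*, 2017.
- R. Kalman, Y. Ho, K. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1963.
- I. Karafyllis, M. Krstic. Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. *IEEE Trans. Autom. Control*, 2012.
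- I. Karafyllis, M. Krstic. Delay-robustness of linear predictor feedback without restriction on delay rate. *Automatica*, 2013.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.
- A. Lederer, J. Umlauft, S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.
- M. Milanese, C. Novara. Set membership identification of nonlinear systems. *Automatica*, 2004.
- G. Ranade, A. Sahai. Control capacity. *IEEE Trans. Inf. Theory*, 2019.
- J.-J. Slotine, W. Li. *Applied Nonlinear Control*. Prentice Hall, 1991.
- J. Umlauft, S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. *IEEE Trans. Autom. Control*, 2020.
- M. Wakaiki, K. Okano, J. Hespanha. Stabilization of systems with asynchronous sensors and controllers. *Automatica*, 2017.
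- L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Autom. Control*, 2000.
- F. Xue, L. Guo. On limitations of the sampled-data feedback for nonparametric dynamical systems. *J. Syst. Sci. Complex.*, 2002.
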